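# Efficient pointwise estimation of fixed effects varying coefficient panel data models with sequential instruments and unknown error covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study varying coefficient panel data models with fixed effects and a fixed number of periods. The differenced errors have zero mean given an increasing sequence of instruments that includes the current smoothing variable. Regressors may thus be predetermined or endogenous, and errors may be heteroskedastic and serially correlated in an unknown way. We assume identification, relevant instruments, a nonsingular error covariance, moment bounds, twice continuously differentiable coefficients, and compactly supported smoothing variables with bounded pairwise densities. We construct a local linear estimator that has the usual bias and whose variance is given by the inverse of an explicit local information matrix. For bandwidths of bounded eccentricity this holds at almost every point, in any dimension, with no smoothness of the error covariance. If the smoothing variables that are not yet instruments have uniformly diffuse conditional laws, no regular estimator of the kernel-smoothed coefficient has a smaller variance. With stationary, strictly exogenous covariates and i.i.d. errors, the variance is half that of the oracle efficient estimator of Rodriguez-Poo and Soberon (2014).

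JEL codes: C14, C23

Key words: varying coefficients, fixed effects, sequential exogeneity, local linear regression, efficiency bound.

## 1 Introduction

Varying coefficient models let the effect of a regressor change with an observed characteristic. The return to training, for instance, may depend on experience. With panel data one can also control for unobserved ability, through the specification

$$Y_{it}=X_{it}'m(Z_{it})+\mu_i+v_{it},\qquad i=1,\dots,N;\quad t=1,\dots,T. \tag{1}$$

Here $X_{it}\in\mathbb R^d$, $Z_{it}\in\mathbb R^q$, the function $m$ is unknown, the effects $\mu_i$ are unrestricted, and $T\ge2$ is fixed. In this example a wage shock is likely to change later training and experience. Its variance is also unlikely to be the same for all workers.

Rodriguez-Poo and Soberon (2014), henceforth RS, estimate $m$ from first differences with a $2q$-dimensional kernel, followed by one backfitting step. Their Theorem 3.3 gives the usual local linear bias and the variance

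$$\frac{2\sigma^2R(K)}{N(T-1)|H|^{1/2}}B(z)^{-1},\qquad B(z)=E[X_{it}X_{it}'\mid Z_{it}=z]f(z), \tag{2}$$

where $H$ is the second-step bandwidth matrix and $R(K)=\int K^2$. (They write $NT$ for the number $N(T-1)$ of differenced observations.) The theorem assumes stationarity and i.i.d. errors that are independent of the covariates at all dates. Its bandwidth condition $N|H|\to\infty$ admits the optimal order only for $q\le3$. Efficiency there means equivalence to one particular infeasible estimator.

Other estimators for static models are due to Henderson et al. (2008), Sun et al. (2009), Rodriguez-Poo and Soberon (2015) and Yao et al. (2024). Rodriguez-Poo and Soberon (2021) allow endogeneity and gain precision by combining two backfitting estimators. Cai and Li (2008) and Bravo (2016) develop local moment methods for dynamic panels. For $X_{it}\equiv1$, Su and Lu (2013) observe that a predetermined smoothing variable leads to an integral equation of the second kind, and they prove asymptotic normality.

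Optimality results exist for related problems. Chen et al. (2008) prove linear minimax efficiency for clustered data without fixed effects. Chamberlain (1992), Ai and Chen (2012) and Bonhomme et al. (2025) derive bounds for root-$N$ estimable quantities under sequential restrictions or feedback. To our knowledge, no earlier work gives the pointwise bound for (1) under unknown heteroskedasticity and serial correlation, or an estimator that attains it.

This paper provides both, under the conditions of Section 3. Theorem 3.1 replaces strict exogeneity, stationarity and i.i.d. errors by sequential moment restrictions, and it admits the optimal bandwidth for every $q$. Theorem 3.2 shows that its variance cannot be improved for the given kernel. The bound applies at each law satisfying our conditions, Gaussian or not.

Several tools are borrowed. The forward filter is that of Chamberlain (1992), which generalizes the orthogonal deviations used by Arellano and Bover (1995). A series pilot followed by a kernel step appears in Horowitz and Mammen (2004). We also use sample splitting (Schick, 1986), trigonometric instruments (Bierens, 1982), a growing number of moments (Hahn, 1997) and a regularized weight matrix (Carrasco and Florens, 2000).

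Section 2 describes the model and the estimator. Section 3 states the results, Section 4 discusses the bandwidth, and Section 5 concludes. All proofs are in the Appendix.

## 2 Statistical model and estimation procedure

We omit the index $i$ when possible. Let $c_{st}=1\{t=s\}-1\{t=s+1\}$. For a candidate coefficient function $\theta$, define

$$\rho_s(\theta)=Y_s-Y_{s+1}-\sum_tc_{st}X_t'\theta(Z_t),\qquad \rho_s=\rho_s(m)=v_s-v_{s+1}.$$

Throughout, the equation index $s$ runs over $1,\dots,T-1$. We observe instrument vectors $I_1,\dots,I_{T-1}$. Each is a subvector of the next, $I_s$ contains $Z_s$, and

$$E[\rho_s\mid I_s]=0. \tag{3}$$

Under strict exogeneity every $I_s$ lists the covariates at all dates. With predetermined covariates it lists those up to date $s$, and $X_s$ may contain $Y_{s-1}$. An endogenous regressor is left out of $I_s$ in favour of its lags or of external instruments. If the first regressor is an intercept, all coefficient functions below are normalized by $\int\theta_1=0$.

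To explain the method, suppose that $m(Z_r)$ were known at every date $r\ne t$. Equation $s$ can be weighted by a kernel in $Z_t$ whenever $s$ belongs to

$$\mathcal A_t=\{s: Z_t\text{ is a subvector of }I_s\}.$$

RS use the single equation $s=t-1$, which is not available under feedback. We use all of $\mathcal A_t$. Even equations that do not involve $m(Z_t)$ help, because their errors are correlated with the errors of those that do. Dates with empty $\mathcal A_t$ contribute zero to the local sums below.

For each $s$, let $\phi_{s1},\phi_{s2},\dots$ enumerate the regressors contained in $I_s$ and the variables $\cos(w'I_s)$ and $\sin(w'I_s)$, for rational vectors $w$. Put

$$\Phi=1+\sum_t|X_t|,\qquad \phi_s=(\phi_{sj}/j)_{j\le\lceil\log N\rceil},$$

so that $|\phi_s|\le C\Phi$. Given a kernel $K$ and a bandwidth matrix $H$ with determinant $|H|$, write $K_H(x)=|H|^{-1/2}K(H^{-1/2}x)$ and

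$$n=N|H|^{1/2},\qquad b=\frac{(\operatorname{tr}H)^{1/2}}{\log N},\qquad \tau=n^{1/4}\log N,\qquad \lambda=\frac1{\log N}.$$

**Step 1: pilot.** Partition the compact convex range $\mathcal Z$ of $Z_t$ into cells. Each cell has diameter at most $Cb$ and contains a ball of radius $cb$. The Voronoi cells of a maximal $b$-separated set have these properties. Let $\pi(\cdot)$ be an $L^2(\mathcal Z)$-orthonormal basis of the scalar functions that are affine on each cell. Let $\mathcal S$ be the space of coefficient functions with components of this form.

Split the units into two halves. On each half, minimize over $\theta\in\mathcal S$

$$\sum_s\Big|\sum_i1\{\Phi_i\le\tau\}\,\{\pi(Z_{is})\otimes\phi_{is}\}\,\rho_{is}(\theta)\Big|^2. \tag{4}$$

For each unit, $\tilde m$ denotes a minimizer computed from the other half.

**Step 2: weights.** Stacking over $s\in\mathcal A_t$, define

$$y_t=\Big(\phi_s\Big\{Y_s-Y_{s+1}-\sum_{r\ne t}c_{sr}X_r'\tilde m(Z_r)\Big\}\Big)_s,\qquad D_t=(c_{st}\phi_sX_t')_s.$$

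Write $\hat E_tV=N^{-1}\sum_iK_H(Z_{it}-z)V_i$ and $E_tV=E[K_H(Z_t-z)V]$. Compute

$$\hat G_t=\hat E_tD_t,\qquad \mathring m=\Big(\sum_t\hat G_t'\hat G_t\Big)^{-1}\sum_t\hat G_t'\hat E_ty_t,$$

$$\hat\Omega_t=\hat E_t\big[(y_t-D_t\mathring m)(y_t-D_t\mathring m)'\big],\qquad \hat A_t=(\hat\Omega_t+\lambda\,\mathrm{Id})^{-1}\hat G_t.$$

**Step 3: local linear fit.** Let $u_t=H^{-1/2}(Z_t-z)$ and $U_t=(1,u_t')'$. Solve

$$\sum_t\hat E_t\Big[U_t\otimes\hat A_t'\{y_t-D_t(\alpha+\Theta u_t)\}\Big]=0 \tag{5}$$

for $\alpha\in\mathbb R^d$ and $\Theta\in\mathbb R^{d\times q}$. Set $\hat m(z)=\alpha$ and $\hat J=\sum_t\hat A_t'\hat G_t$.

Every step reduces to linear systems. They are nonsingular with probability tending to one, and otherwise the estimator may be defined arbitrarily.

## 3 Asymptotic properties and the efficient estimator

The letters $c$ and $C$ denote positive constants, and $f_t$ is the density of $Z_t$. We make the following assumptions.

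**(A.1)** The units are i.i.d. The $Z_t$ take values in a compact convex set $\mathcal Z$ with nonempty interior. For $t\ne r$, the pair $(Z_t,Z_r)$ has a bounded density and $E[\Phi^4\mid Z_t,Z_r]\le C$.

**(A.2)** Equation (3) holds, and $E[|\rho_s|^p\mid I_s]\le C$ for some $p\in(2,4]$.

**(A.3)** For all square integrable $a_s=a_s(I_s)$, we have $E(\sum_sa_s\rho_s)^2\ge c\sum_sEa_s^2$.

**(A.4)** There are $d$-vectors $Q_s$, whose entries are finite linear combinations of the $\phi_{sj}$, such that for almost every $z\in\mathcal Z$ and all $x\in\mathbb R^d$,
$$\sum_sf_s(z)\,x'E[Q_sX_s'\mid Z_s=z]\,x\ge c|x|^2.$$

**(A.5)** If $\delta\in L^2(\mathcal Z;\mathbb R^d)$ is a coefficient function and $E[X_s'\delta(Z_s)-X_{s+1}'\delta(Z_{s+1})\mid I_s]=0$ for all $s$, then $\delta=0$.

**(A.6)** The function $m$ is twice continuously differentiable on $\mathcal Z$.

**(A.7)** The kernel is a bounded, compactly supported, even density with $\int uu'K(u)\,du=\mu_2(K)\,\mathrm{Id}$. The matrix $H$ is nonrandom, symmetric and positive definite. For some $c_0>0$, $\operatorname{tr}H\le N^{-c_0}$ and $n\ge N^{c_0}$ for large $N$.

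Assumption (A.3) says that the errors have a nonsingular covariance. Assumption (A.4) is instrument relevance, and the $Q_s$ need not be known. For predetermined regressors the natural choice is $Q_s=X_s$. For endogenous regressors, it suffices that $M(z)=f_s(z)E[\phi X_s'\mid Z_s=z]$ be continuous and of rank $d$ on $\mathcal Z$, for one $s$ and one finite trigonometric vector $\phi$. To see this, approximate $M(z)'$ uniformly by a trigonometric polynomial and multiply it by $\phi$.

Assumption (A.5) is just identification in $L^2$: if it fails, $m+\delta$ also satisfies (3). Stationarity and the rank condition of RS imply both (A.4) and (A.5), even under feedback.

**Proposition 3.1.** *Assume (A.1). Suppose that $I_1$ contains $X_1$ and that $(X_1,Z_1)$ and $(X_2,Z_2)$ have the same law. Let $f_{12}$ be the density of $(Z_1,Z_2)$. Suppose that*
$$M_{rt}(z_1,z_2)=E[X_rX_t'\mid Z_1=z_1,Z_2=z_2]f_{12}(z_1,z_2),\qquad r,t\in\{1,2\},$$
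*are continuous on $\mathcal Z^2$, and that $(M_{11}-M_{12}-M_{21}+M_{22})(z,z)$ is positive definite on $\mathcal Z$. Then (A.4) and (A.5) hold.*

Some of our regularity conditions go beyond those of RS. We take the support to be convex, the kernel nonnegative and the bandwidth polynomially small. We also impose the density and moment bounds at all pairs of dates.

To describe the limit, define backwards from $s=T-1$

$$\eta_s=\rho_s-\sum_{r>s}\Gamma_{sr}\eta_r,\qquad \Gamma_{sr}=\frac{E[\rho_s\eta_r\mid I_r]}{\omega_r},\qquad \omega_s=E[\eta_s^2\mid I_s].$$

Then $\eta_s=\sum_{r\ge s}F_{sr}\rho_r$, where $F_{ss}=1$ and $F_{sr}$ is a function of $I_r$. Put

$$\tilde X_{st}=E\Big[\sum_{r\ge s}F_{sr}c_{rt}X_t\,\Big|\,I_s\Big],\qquad \xi_t=\sum_{s\in\mathcal A_t}\frac{\tilde X_{st}\eta_s}{\omega_s}.$$

The *local information matrix* is $J(z)=\sum_tJ_t(z)$, where

$$J_t(z)=f_t(z)E[\xi_t\xi_t'\mid Z_t=z]=f_t(z)\sum_{s\in\mathcal A_t}E\Big[\frac{\tilde X_{st}\tilde X_{st}'}{\omega_s}\,\Big|\,Z_t=z\Big]. \tag{6}$$

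Since we assume no continuity, (6) is defined only almost everywhere, and we fix a version. Call an interior point $z$ *regular* if, for every $t$ and every $a>0$,

$$\int_{|u|\le a}|J_t(z+H^{1/2}u)-J_t(z)|\,du\to0,\qquad \inf_\zeta\limsup_{N\to\infty}E_t|\xi_t-\zeta|^2=0. \tag{7}$$

Here $\zeta$ ranges over finite combinations of the $\phi_{sj}\rho_s$, $s\in\mathcal A_t$, with constant coefficients in $\mathbb R^d$. Finally, let

$$\bar m(z)=\int K_H(x-z)m(x)\,dx=m(z)+\tfrac12\mu_2(K)\big(\operatorname{tr}\{H\nabla^2m_j(z)\}\big)_{j\le d}+o(\operatorname{tr}H).$$

The second term is the bias found by RS.

**Theorem 3.1.** *Assume (A.1)–(A.7), and let $N\to\infty$ with $T$ fixed. If the condition number of $H$ stays bounded, almost every $z\in\mathcal Z$ is regular. For any $H$ satisfying (A.7) and any regular $z$, the matrix $J(z)$ is positive definite, $\hat J\to_pJ(z)$, and*

$$\hat m(z)=\bar m(z)+J(z)^{-1}\sum_t\hat E_t\xi_t+o_p(\operatorname{tr}H+n^{-1/2}). \tag{8}$$

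*If in addition $n(\operatorname{tr}H)^2=O(1)$, then*

$$\sqrt{N|H|^{1/2}}\,\{\hat m(z)-\bar m(z)\}\to_d\mathcal N\big(0,R(K)J(z)^{-1}\big).$$

Thus $\hat m$ matches an oracle that knows the coefficients at the other dates, the conditional error covariances and the optimal instruments. Two special cases illustrate (6). Let $\Delta=(c_{st})$ and $B_t(z)=f_t(z)E[X_tX_t'\mid Z_t=z]$.

**Corollary 3.1.** *Assume (A.1)–(A.7).*

*(a) Suppose that all $I_s$ equal one vector $I$ containing the covariates at all dates. With $\Sigma=E[\rho\rho'\mid I]$,*
$$J(z)=\sum_tf_t(z)E\big[(\Delta'\Sigma^{-1}\Delta)_{tt}X_tX_t'\mid Z_t=z\big].$$
*If the $v_t$ are i.i.d. with variance $\sigma^2$ and independent of $I$, then $J=\sigma^{-2}(1-1/T)\sum_tB_t$. Every interior continuity point of the $B_t$ is then regular.*

*(b) Suppose that $I_s$ contains $X_s$ but no $Z_t$ with $t>s$. Then*
$$J(z)=\sum_{t<T}f_t(z)E[X_tX_t'/\omega_t\mid Z_t=z].$$

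With i.i.d. errors and stationarity, (a) gives $J=(T-1)B/\sigma^2$, so the variance is exactly half of (2). Gains from exploiting a constant within-unit covariance are familiar (Henderson et al., 2008; Chen et al., 2008). The main points here are the general formula (6), its attainment, and the following lower bound. The bound needs one more condition.

**(B.1)** If $s\notin\mathcal A_t$, then $\operatorname{ess\,sup}P(|Z_t-z|\le a\mid I_s)\to0$ as $a\to0$.

A bounded conditional density is sufficient. The condition is vacuous when every $I_s$ contains all the $Z_t$.

Let $P$ be the law of the observations on one unit. For $g\in C_c^\infty(\mathbb R^q;\mathbb R^d)$, put

$$m_{N,g}(x)=m(x)+n^{-1/2}g\{H^{-1/2}(x-z)\},$$

and let $\bar m_{N,g}(z)$ be its kernel average. With an intercept, we restore the normalization by subtracting a constant. This constant is $o(n^{-1/2})$ and does not affect any $\rho_s$.

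A *local alternative in direction $g$* is a sequence of laws $P_N$ with three properties:

- Under $P_N$, the residuals $\rho_s(m_{N,g})$ satisfy (A.2) uniformly in $N$.
- The law of the covariates and instruments has a uniformly bounded density with respect to their law under $P$.
- $P_N^{\otimes N}$ is contiguous to $P^{\otimes N}$.

**Theorem 3.2.** *Assume (A.1)–(A.7), let $z$ be regular, and suppose that $n(\operatorname{tr}H)^2=O(1)$. Put $\mathcal V=R(K)J(z)^{-1}$.*

*(i) Under every local alternative in direction $g$, $\sqrt n\{\hat m(z)-\bar m_{N,g}(z)\}\to_d\mathcal N(0,\mathcal V)$.*

*(ii) Assume also (B.1). There are local alternatives $P_{N,g}$, satisfying (A.1)–(A.6) with coefficient $m_{N,g}$ for large $N$, such that the following holds for every estimator $\check m$. If $\sqrt n\{\check m-\bar m_{N,g}(z)\}$ has the same limit law under $P_{N,g}$ for all $g$, that law is the convolution of $\mathcal N(0,\mathcal V)$ with another law. Without any such restriction on $\check m$,*

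$$\sup_{\mathcal G\text{ finite}}\ \liminf_{N\to\infty}\ \max_{g\in\mathcal G}E_{N,g}\,\ell\big(\sqrt n\{\check m-\bar m_{N,g}(z)\}\big)\ge E\,\ell\big(\mathcal N(0,\mathcal V)\big)$$

*for every bounded loss $\ell\ge0$ with closed, convex, symmetric sublevel sets.*

If the regressors are bounded, then $dP_{N,g}/dP\to1$ uniformly. The bound then persists if one imposes almost sure identities, such as the equality of a regressor and a lagged outcome. For unbounded regressors our construction also changes $Y$ on an event of probability $o(1/N)$. In that case the bound refers to the model (A.1)–(A.6), which imposes no such identities.

## 4 Bandwidth selection

Take $H=h^2\mathrm{Id}$, and suppose that $\mathfrak b=\frac12\mu_2(K)(\operatorname{tr}\nabla^2m_j(z))_{j\le d}$ is nonzero. The asymptotic mean squared error implied by Theorem 3.1 is

$$h^4|\mathfrak b|^2+\frac{\operatorname{tr}\mathcal V}{Nh^q},\qquad\text{which is minimized at}\qquad h=\Big(\frac{q\operatorname{tr}\mathcal V}{4|\mathfrak b|^2N}\Big)^{1/(4+q)}.$$

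This choice satisfies (A.7) for every $q$ and gives the rate $N^{-2/(4+q)}$. If instead (A.7) holds with $Nh^{q+4}\to0$, the matrix $R(K)\hat J^{-1}/n$ yields asymptotically valid normal confidence regions for $m(z)$. Our theorems do not cover data-dependent bandwidths.

## 5 Conclusion

Under the conditions of Section 3, the precision with which a varying coefficient can be estimated in a short panel is governed by the matrix (6). Three linear steps attain this precision without a model for the error covariance or the feedback process. The optimality concerns the variance for a given kernel and bandwidth. We have not studied the choice of kernel or the finite-sample behaviour of the procedure.

## 6 Appendix

Apart from the determinant $|H|$, the symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the $L^2$ or operator norm. Put $\varepsilon_N=\operatorname{tr}H+n^{-1/2}$. A quantity is *negligible* if it is $O_p(N^{-c})$ for some $c>0$. Multiplication by a power of $\log N$ preserves this property.

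We use two elementary facts.

**(F1)** If $E|V|^{p/2}\le C|H|^{-(p-2)/4}$, the sample mean of $V$ differs negligibly from $EV$. Indeed, independent centred scalars satisfy $E|\sum V_i|^a\le2\sum E|V_i|^a$ for $1\le a\le2$ (von Bahr and Esseen, 1965). Hence the difference has $(p/2)$th moment $O(n^{1-p/2})$.

**(F2)** Call $V$ *local at $t$* if it vanishes unless $|u_t|\le C$ and $E|V|^p\le C|H|^{-(p-2)/4}$. If $V$ and $W$ are local at different dates, both are nonzero with probability $O(|H|)$. Hölder's inequality then gives
$$E|V||W|\le C|H|^{(p-2)/(2p)}\to0.$$
Sums of finitely many centred local variables satisfy Lyapunov's condition, since $N^{1-p/2}|H|^{-(p-2)/4}=n^{1-p/2}\to0$.

**Lemma 1.** *One can write $\xi_t=\sum_{s\in\mathcal A_t}\beta_{st}(I_s)\rho_s$, with $E[|\beta_{st}|^p+|\xi_t|^p\mid Z_t]\le C$. Among sums of this form with square integrable coefficients, $\xi_t$ is the only one satisfying*

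$$E[\xi_t\rho_s\mid I_s]=c_{st}E[X_t\mid I_s],\qquad s\in\mathcal A_t. \tag{9}$$

*Proof.* We first show by backward induction that

$$E[|F_{sr}|^p+|\eta_s|^p\mid I_s]\le C,\qquad \omega_s\ge c,\qquad E[\eta_s\eta_r\mid I_r]=0\quad(r>s). \tag{10}$$

Suppose that this holds at all later indices. Then $\Gamma_{sr}^2\le CE[\rho_s^2\mid I_r]$, so $E[|\Gamma_{sr}|^p\mid I_s]\le C$. Since $F_{sr}=-\sum_{s<j\le r}\Gamma_{sj}F_{jr}$, conditioning first on $I_j$ gives the bound on $F_{sr}$. The bound on $\eta_s$ follows from (A.2). Applying (A.3) to $1_A\eta_s$, for $A\in\sigma(I_s)$, gives $\omega_s\ge c$. For distinct $j,r>s$, conditioning first on $I_{\max(j,r)}$ gives $E[\Gamma_{sj}\eta_j\eta_r\mid I_r]=0$. The definition of $\Gamma_{sr}$ now gives the last claim in (10), which also justifies the second equality in (6).

We have $\beta_{rt}=\sum_{s\in\mathcal A_t,\,s\le r}F_{sr}\tilde X_{st}/\omega_s$. The Cauchy–Schwarz and Jensen inequalities give $|\tilde X_{st}|^p\le CE[|X_t|^p\mid I_s]$. The moment bounds follow, because $I_s$ contains $Z_t$ for $s\in\mathcal A_t$.

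By (A.3), the map $\sum_ra_r\rho_r\mapsto E\sum_ra_rc_{rt}X_t$ is well defined and linear. For $s\in\mathcal A_t$ and square integrable $a(I_s)$, it sends $a\eta_s$ to $E[a\tilde X_{st}]$, which equals $E[a\eta_s\xi_t]$ by (10). Now $a\rho_s=a\eta_s+\sum_{r>s}a\Gamma_{sr}\eta_r$ is a sum of such terms, since $\mathcal A_t$ contains every $r>s$. Therefore $E[ac_{st}X_t]=E[a\rho_s\xi_t]$, which is (9). The difference of two solutions is orthogonal to itself and so vanishes. ∎

**Lemma 2.** *For each pilot, $\|\tilde m-m\|$ is negligible. If $\mathcal K_N$ are nonrandom linear maps from $L^2(\mathcal Z;\mathbb R^d)$ to Euclidean spaces, with bounded Hilbert–Schmidt norms, then*
$$|\mathcal K_N(\tilde m-m)|=O_p(\varepsilon_N/\log^2N).$$

*Proof.* Identify elements of $\mathcal S$ with their coefficient vectors. Let $L=b^{-q}$, so that $L/N\le(\log N)^q/n$. By the shape of the cells, $\pi$ has $O(L)$ entries and $|\pi|^2\le CL$.

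Put $V_s=\pi(Z_s)\otimes\phi_s$ and $W_t=\pi(Z_t)\otimes X_t$. If $V$ is any of these vectors and $|a|=1$, then $|a'V|\le C\Phi\,|a(Z)|$. Here $Z$ is the corresponding smoothing variable and $a(\cdot)$ is a function of unit $L^2$ norm. By (A.1),

$$|V|\le C\sqrt L\,\Phi,\qquad E[\Phi^2(a'V)^2]\le C,\qquad E[1\{\Phi>\tau\}(a'V)^2]\le C\tau^{-2}. \tag{11}$$

Let $G=(E[V_s(W_s-W_{s+1})'])_s$, acting on $\mathcal S$. By (11), $\|G\|\le C$.

*The smallest singular value of $G$ is bounded away from zero for large $N$.* Otherwise, along a subsequence, there are $\delta_N\in\mathcal S$ with $\|\delta_N\|=1$, $G\delta_N\to0$ and $\delta_N\to\delta$ weakly. Constants lie in the span of $\pi$, so for fixed $s$ and $j$,

$$E\big[\phi_{sj}\{X_s'\delta_N(Z_s)-X_{s+1}'\delta_N(Z_{s+1})\}\big]\to0. \tag{12}$$

The left side is a bounded linear functional of $\delta_N$, so it vanishes at $\delta$. Continuity and uniqueness of Fourier transforms, together with (A.5), give $\delta=0$.

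Next, $\delta_N(Z_s)'Q_s=a'V_s$ for some $a$ of bounded norm. Hence

$$\sum_sE[\delta_N(Z_s)'Q_sX_s'\delta_N(Z_s)]-\sum_sE[\delta_N(Z_s)'Q_sX_{s+1}'\delta_N(Z_{s+1})]\to0. \tag{13}$$

The first sum is at least $c$, by (A.4). The second is the quadratic form of an integral operator with a bounded kernel on $\mathcal Z^2$. That operator is compact, so the second sum tends to zero. This is a contradiction.

*The sample matrix.* Let $\tilde G$ be the half-sample average of $(1\{\Phi\le\tau\}V_s(W_s-W_{s+1})')_s$. By (11) and Cauchy–Schwarz, $\|E\tilde G-G\|\le C\tau^{-2}$.

We use Theorem 1.6 of Tropp (2012). Suppose that independent centred $d_1\times d_2$ matrices $M_i$ have norm at most $a$, and that $\|\sum EM_iM_i'\|$ and $\|\sum EM_i'M_i\|$ are at most $v$. Then
$$P\Big(\Big\|\sum M_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2v+2ax/3)\}.$$
By (11) we may take $a=CL\tau^2$ and $v=CNL$, and the dimensions are polynomial in $N$. Thus $\|\tilde G-G\|=O_p(n^{-1/2}\log^CN)$. The same bound holds for $\|\tilde G^+-G^+\|$, where $G^+=(G'G)^{-1}G'$.

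*The expansion.* Taylor's theorem gives $m_b\in\mathcal S$ with $\sup|m_b-m|\le Cb^2$. With an intercept, recentring preserves this bound. Let $\tilde\zeta$ be the half-sample average of $(1\{\Phi\le\tau\}V_s\rho_s(m_b))_s$. With probability tending to one, $\tilde m-m_b=\tilde G^+\tilde\zeta$.

We have $|\rho_s(m_b)-\rho_s|\le Cb^2\Phi$, and $V_s$ is a function of $I_s$. By (A.2) and (11), $E(a'V_s\rho_s(m_b))^2\le C$ for unit $a$. Together with (3) and $P(\Phi>\tau)\le C\tau^{-4}$, this gives

$$|E\tilde\zeta|\le C(b^2+\tau^{-2}),\qquad \|\operatorname{Var}\tilde\zeta\|\le C/N.$$

The vector $\tilde\zeta$ has $O(L\log N)$ entries, so $|\tilde\zeta|$ is negligible. This proves the first claim. Finally,

$$\mathcal K_N(\tilde m-m)=\mathcal K_N(m_b-m)+\mathcal K_NG^+\tilde\zeta+\mathcal K_N(\tilde G^+-G^+)\tilde\zeta.$$

The first two terms are $O_p(b^2+\tau^{-2}+N^{-1/2})$, by the Hilbert–Schmidt bound. The last is $n^{-1/2}$ times a negligible quantity. All three are $O_p(\varepsilon_N/\log^2N)$. ∎

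### Proof of Proposition 3.1

Equality of the two marginal laws gives
$$B_1(z)=\int M_{11}(z,w)\,dw=\int M_{22}(w,z)\,dw,$$
a continuous function. If $x'B_1(z)x=0$, then $x'M_{11}(z,z)x=x'M_{22}(z,z)x=0$. Since $M_{11}-M_{12}-M_{21}+M_{22}\le2(M_{11}+M_{22})$, this forces $x=0$. By compactness, (A.4) holds with $Q_1=X_1$ and the other $Q_s$ zero.

Let $\delta$ satisfy the equations in (A.5), and put $g_t=X_t'\delta(Z_t)$. Since $g_1$ is a function of $I_1$ and $Eg_1^2=Eg_2^2$,
$$E(g_1-g_2)^2=2E[g_1(g_1-g_2)]=0.$$
It follows that $B_1(z)\delta(z)=\int M_{12}(z,w)\delta(w)\,dw$ almost everywhere, so $\delta$ has a continuous version. The function $E[(g_1-g_2)^2\mid Z_1=z,Z_2=w]f_{12}(z,w)$ is then continuous and nonnegative, with integral zero. It therefore vanishes at $w=z$, and the rank condition gives $\delta(z)=0$. ∎

### Proof of Theorem 3.1

*Regular points.* Trigonometric polynomials with rational frequencies and coefficients are dense in $L^2$ of the law of $I_s$. By Lemma 1 and (A.2), $\inf_\zeta E|\xi_t-\zeta|^2=0$ over the countable family of $\zeta$ with rational coefficients. Hence
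$$\inf_\zeta f_t(z)E[|\xi_t-\zeta|^2\mid Z_t=z]=0$$
almost everywhere. Almost every $z$ is also an interior Lebesgue point of all these functions and of the $J_t$. If the condition number of $H$ is bounded, (7) holds at every such point.

Now fix a regular $z$, and write $J=J(z)$. Let $\psi_t=(\phi_s\rho_s)_{s\in\mathcal A_t}$ and $e=\tilde m-m$. Then

$$y_t=D_tm(Z_t)+\psi_t+R_t,\qquad R_t=-\Big(\phi_s\sum_{r\ne t}c_{sr}X_r'e(Z_r)\Big)_{s\in\mathcal A_t}. \tag{14}$$

Below, $w=w_N(u_t)$ denotes any nonrandom function that is uniformly bounded on the support of $K$. We have $|D_t|\le C\Phi^2$ and $E[\psi_t\mid Z_t]=0$. Second moment calculations give

$$(\hat E_t-E_t)[wD_t]=O_p(n^{-1/2}),\qquad \hat E_t[w\psi_t]=O_p(n^{-1/2}). \tag{15}$$

*The effect of the pilot.* Consider one half of the units and condition on the other. Because $r\ne t$ in (14), assumption (A.1) shows that $E_t[wR_t]$ is an integral operator applied to $e$. The kernel of its row $(s,j)$ is bounded by $C/j$, so Lemma 2 applies.

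The conditional variances of the half-sample average sum to at most
$$CN^{-1}\sum_{r\ne t}E[K_H(Z_t-z)^2\Phi^4|e(Z_r)|^2]\le C\|e\|^2/n.$$
Similarly, $E_t|R_t|^2\le C\|e\|^2$. Adding the two halves,

$$\hat E_t[wR_t]=O_p(\varepsilon_N/\log^2N),\qquad \hat E_t|R_t|^2\text{ is negligible}. \tag{16}$$

*The weights.* Put $G_t=E_tD_t$, $\Omega_t=E_t[\psi_t\psi_t']$ and $A_t=(\Omega_t+\lambda\,\mathrm{Id})^{-1}G_t$. By (A.4) and (9),

$$c|x|^2\le\sum_{t<T}x'E_t[Q_tX_t']x=\sum_{t<T}E_t[(x'Q_t\rho_t)(\xi_t'x)].$$

For $t<T$, the matrix $E_t[\phi_tX_t']$ is a block of $G_t$. The inequality therefore shows that $\sum_tG_t'G_t$ is bounded away from singularity. The equality, Cauchy–Schwarz and (7) show that $J$ is positive definite.

By (14)–(16), $\mathring m-m(z)$ is negligible, and hence so is $\hat E_t|y_t-D_t\mathring m-\psi_t|^2$. Fact (F1) applies uniformly to the $O(\log^2N)$ entries of $\hat E_t[\psi_t\psi_t']$. Thus $\hat\Omega_t-\Omega_t$ is negligible. Both regularized inverses have norm at most $\log N$, so $\hat A_t-A_t$ is negligible too.

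The key observation is that (9) gives $E_t[wD_t]=E_t[w\psi_t\xi_t']$. In particular, $A_t$ minimizes $E_t|\xi_t-A'\psi_t|^2+\lambda|A|^2$. It is the coefficient of a ridge regression of the unknown score on the moments. Any fixed $\zeta$ in (7) equals $A'\psi_t$ for large $N$, with $|A|$ fixed. Therefore

$$E_t|\xi_t-A_t'\psi_t|^2+\lambda|A_t|^2\to0. \tag{17}$$

This has three consequences:

$$\hat E_t[w\hat A_t'D_t]=J_t(z)\int Kw+o_p(1), \tag{18}$$

$$\hat E_t[w\hat A_t'\psi_t]=\hat E_t[w\xi_t]+o_p(n^{-1/2}),\qquad \hat E_t[w\hat A_t'R_t]=o_p(\varepsilon_N). \tag{19}$$

To verify them, note that $|A_t|=o(\sqrt{\log N})$. By (15), the left side of (18) is $E_t[wA_t'\psi_t\xi_t']+o_p(1)$, and (17) and (7) give its limit. In the first part of (19), (15) lets us replace $\hat A_t$ by $A_t$. The remaining difference is centred, with second moment at most $Cn^{-1}E_t|\xi_t-A_t'\psi_t|^2$. The second part follows from (16).

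*The expansion.* By (18), $\hat J\to_pJ$, and the matrix of the system (5) converges to $\operatorname{diag}(1,\mu_2(K)\mathrm{Id})\otimes J$. Let
$$\Lambda(u)=m(z+H^{1/2}u)-m(z)-\nabla m(z)H^{1/2}u.$$
On the support of $K$ it is $O(\operatorname{tr}H)$, and $\int K\Lambda=\bar m(z)-m(z)$.

Centre $(\alpha,\Theta)$ at $(m(z),\nabla m(z)H^{1/2})$. The right side of the linear system becomes
$$\sum_t\hat E_t\big[U_t\otimes\hat A_t'\{D_t\Lambda(u_t)+\psi_t+R_t\}\big].$$
Apply (18) with $w$ an entry of $U_t\otimes\Lambda(u_t)/\operatorname{tr}H$, and (19) with $w$ an entry of $U_t$. The vector is $O_p(\varepsilon_N)$, and its first block is
$$J\int K\Lambda+\sum_t\hat E_t\xi_t+o_p(\varepsilon_N).$$
This proves (8).

*Normality.* Put $\kappa_t=|H|^{-1/4}K(u_t)$ and $\Xi=\sum_t\kappa_t\xi_t$, so that $\sqrt n\sum_t\hat E_t\xi_t=N^{-1/2}\sum_i\Xi_i$. By Lemma 1, $\kappa_t\xi_t$ is centred and local at $t$. By (7) and (F2), $E\,\Xi\Xi'\to R(K)J$, and Lyapunov's theorem applies. ∎

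### Proof of Corollary 3.1

In (a), assumption (A.3) gives $\Sigma\ge c\,\mathrm{Id}$. The variable $X_t(\Delta'\Sigma^{-1}\rho)_t$ satisfies (9), so it equals $\xi_t$. This gives the formula for $J$. If $\Sigma=\sigma^2\Delta\Delta'$, then $\sigma^2\Delta'\Sigma^{-1}\Delta$ is the centring matrix, whose diagonal entries are $1-1/T$. In this case $\xi_t$ is itself an admissible $\zeta$ in (7), so continuity of the $B_t$ implies regularity.

In (b), $\mathcal A_t=\{t,\dots,T-1\}$, $\tilde X_{tt}=X_t$, and $\tilde X_{st}=0$ for $s>t$. Substitute in (6). ∎

### Proof of Theorem 3.2

Put $\gamma_t=|H|^{-1/4}g(u_t)$ and $\nu_s=\sum_tc_{st}X_t'\gamma_t$. Then

$$\rho_s(m_{N,g})=\rho_s-\nu_s/\sqrt N,\qquad \sqrt n\{\bar m_{N,g}(z)-\bar m(z)\}\to\int Kg. \tag{20}$$

We regard $\rho_s=\rho_s(m)$, $\beta_{st}$ and $\xi_t$ as fixed functions of the observations, defined under $P$.

**Part (i).** Write $\Xi=\Xi^g+\chi/\sqrt N$, where

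$$\Xi^g=\sum_t\sum_{s\in\mathcal A_t}\kappa_t\beta_{st}\rho_s(m_{N,g}),\qquad \chi=\sum_t\sum_{s\in\mathcal A_t}\kappa_t\beta_{st}\nu_s.$$

Under $P$, the variables $\kappa_t\beta_{st}$ and $X_t'\gamma_t$ are local at $t$. By (F2), (9) and (7),
$$E\chi=\sum_tE[\kappa_t\xi_t\xi_t'\gamma_t]+o(1)\to J\int Kg.$$
By Cauchy–Schwarz, $\chi$ and $\Xi\Xi'$ satisfy the hypothesis of (F1). Also
$$N^{-2}\sum_i|\chi_i|^2\le\Big(N^{-p/2}\sum_i|\chi_i|^{p/2}\Big)^{4/p}\to_p0.$$
Consequently, under $P$,

$$N^{-1}\sum_i\chi_i\to_pJ\int Kg,\qquad N^{-1}\sum_i\Xi_i^g(\Xi_i^g)'\to_pR(K)J. \tag{21}$$

By contiguity, (8) and (21) also hold under $P_N$. The first two properties of a local alternative give $E_N\Xi^g=0$ and $E_N|\Xi^g|^p\le C|H|^{-(p-2)/4}$. Applying (F1) under $P_N$ and comparing with (21) shows that $E_N\Xi^g(\Xi^g)'\to R(K)J$. Lyapunov's theorem now gives
$$N^{-1/2}\sum_i\Xi_i\to_d\mathcal N\Big(J\int Kg,\ R(K)J\Big)$$
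under $P_N$. Combine this with (8) and (20).

**Part (ii).** We construct a change of measure with asymptotic score $S=\sum_t\gamma_t'\xi_t$ under which all the moment restrictions hold exactly. All variables in the construction are functions of the observations.

*Step 1: a bounded right inverse.* Define $\mathcal Rh=(E[h\rho_s\mid I_s])_s$. By (A.2), this operator is bounded for both the $L^2$ and the $L^\infty$ norms. We claim that there are bounded variables $e_s$ with

$$E[e_s\rho_s\mid I_s]=1,\qquad E[e_s\rho_r\mid I_r]=0\quad(r>s). \tag{22}$$

Suppose that $e_r$ has been constructed for $r>s$. Put $\Pi_rV=V-E[V\rho_r\mid I_r]e_r$. This map sets the $r$th component of $\mathcal RV$ to zero and leaves the later components unchanged. Hence $\Pi=\Pi_{s+1}\cdots\Pi_{T-1}$ sets all components after the $s$th to zero. For $s=T-1$, $\Pi$ is the identity.

The map $\Pi$ preserves boundedness, and $E[(\Pi V)^2\mid I_s]\le CE[V^2\mid I_s]$. By (10) and the identity $\rho_r=\eta_r+\sum_{j>r}\Gamma_{rj}\eta_j$, we have $\Pi\eta_s=\eta_s$ and $E[\eta_s\rho_s\mid I_s]=\omega_s$. For $V=\eta_s1\{|\eta_s|\le M\}$, it follows that
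$$E[(\Pi V)\rho_s\mid I_s]\ge\omega_s-CM^{1-p/2}\ge c/2$$
if $M$ is a large enough constant. Dividing $\Pi V$ by this conditional expectation gives $e_s$, which proves (22).

Given $a=(a_s(I_s))_s$, define backwards
$$\tilde a_s=a_s-\sum_{r>s}E[\tilde a_re_r\rho_s\mid I_s],\qquad\text{and put}\qquad \mathcal Ta=\sum_s\tilde a_se_s.$$
Then $\mathcal{RT}a=a$ by (22), and $\mathcal T$ is bounded for both norms.

*Step 2: an approximate solution.* We show that

$$\big\|E[S\rho_s-\nu_s\mid I_s]\big\|\to0. \tag{23}$$

A date $t$ with $s\in\mathcal A_t$ contributes zero, by (9). If $s\notin\mathcal A_t$, the squared contribution of date $t$ is at most
$$2E[(\gamma_t'\xi_t)^2\mid I_s]\,E[\rho_s^21\{\gamma_t\ne0\}\mid I_s]+2E[(\gamma_t'X_t)^2\mid I_s]\,P(\gamma_t\ne0\mid I_s).$$
In each product the first factor has bounded expectation. The second tends to zero uniformly, by (B.1), (A.2) and Hölder's inequality. This proves (23).

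*Step 3: an exact solution.* Let $X_t^\circ=X_t1\{|X_t|\le n^{1/3}\}$, and define $\nu_s^\circ$ with $X_t^\circ$ in place of $X_t$. Then $\|\nu_s-\nu_s^\circ\|\to0$ and $|\nu_s^\circ|/\sqrt N\le Cn^{-1/6}$. The operator
$$\mathcal Eh=N^{-1/2}\big(E[h\nu_s^\circ\mid I_s]\big)_s$$
therefore tends to zero in both operator norms. By a Neumann series, $\mathcal T_N=\mathcal T(\mathrm{Id}-\mathcal{ET})^{-1}$ is a right inverse of $\mathcal R-\mathcal E$ for large $N$, uniformly bounded for both norms.

Put $h_0=N^{-1/2}S\,1\{|S|\le\sqrt N\,n^{-1/8}\}$. Then $\sup|h_0|\to0$. Since $S$ is a sum of local variables, $E(\sqrt Nh_0-S)^2\le Cn^{-3(p-2)/8}\to0$. Because $\mathcal R1=0$, the residual is
$$a=(\mathcal R-\mathcal E)(1+h_0)=\mathcal Rh_0-\mathcal E1-\mathcal Eh_0.$$
It is $o(1)$ in $L^\infty$, and $o(N^{-1/2})$ in $L^2$ by (23).

The function $1+h_0-\mathcal T_Na$ is annihilated by $\mathcal R-\mathcal E$. Its mean is $1+o(N^{-1/2})$, since $ES=0$. Dividing by that mean gives a function $1+h$ with

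$$Eh=0,\qquad \operatorname{ess\,sup}|h|\to0,\qquad \|\sqrt Nh-S\|\to0, \tag{24}$$

$$E\big[(1+h)(\rho_s-\nu_s^\circ/\sqrt N)\mid I_s\big]=0\quad\text{for all }s. \tag{25}$$

Define $P_{N,g}$ as follows. Draw an observation from $(1+h)P$, and add $\gamma_t'(X_t-X_t^\circ)/\sqrt N$ to each $Y_t$, leaving the covariates and instruments unchanged. The residual at $m_{N,g}$ is then $\rho_s-\nu_s^\circ/\sqrt N$, so (3) holds exactly by (25). The outcomes are changed with probability at most $C|H|^{1/2}n^{-4/3}=o(1/N)$. For bounded regressors and large $N$, they are never changed.

*Step 4: the alternatives belong to the model.* The density of the covariates and instruments changes by a factor tending uniformly to one. The residuals change by amounts tending uniformly to zero. Thus (A.1)–(A.4) persist with uniform constants, and (A.6) is clear.

Suppose that (A.5) failed along a subsequence, with solutions $\delta_N$ of unit norm. The left sides of (12) and (13) would then vanish under $P_{N,g}$, and so would be $o(1)$ under $P$. The compactness argument in Lemma 2 shows that this is impossible.

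*Step 5: the limit experiment.* Since $NEh^2=O(1)$ and $h\to0$ uniformly, we have $\sum_ih_i^2=NEh^2+o_p(1)$. By (F2) and (7), $ES^2\to\int g'Jg$. A Taylor expansion and (24) give, under $P$,

$$\sum_i\log(1+h_i)=N^{-1/2}\sum_iS_i-\tfrac12\int g'Jg+o_p(1).$$

The first term on the right is linear in $g$ and converges to $\mathcal N(0,\int g'Jg)$. The experiments $\{(1+h)P\}^{\otimes N}$ are therefore locally asymptotically normal for the inner product $\int g_1'Jg_2$. Their total variation distance from $P_{N,g}^{\otimes N}$ tends to zero, so limit laws and bounded risks are the same for the two families. In particular, contiguity holds and $P_{N,g}$ is a local alternative.

We apply Theorems 3.11.2 and 3.11.5 of van der Vaart and Wellner (1996). They concern a locally asymptotically normal family indexed by a linear subspace of a Hilbert space, and a parameter whose rescaled increments converge to a continuous linear map. They give the convolution property and the minimax inequality stated in (ii). The covariance of the Gaussian law in these conclusions is the Gram matrix of the Riesz representers of that map.

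By (20), the map here is $g\mapsto\int Kg$. The representer of $x'\int Kg$ is $K(\cdot)J^{-1}x$, whose squared norm is $R(K)x'J^{-1}x$. The covariance is therefore $\mathcal V$. ∎
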